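\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\sleeping}{\textsf{SLEEPING}}
\newcommand{\local}{\textsf{LOCAL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sh}{\mathrm{short}}
\newcommand{\lo}{\mathrm{long}}
\DeclareMathOperator{\poly}{poly}

\title{Nearly Tight Bounds for Distributed Coloring\\ in the SLEEPING Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \sleeping{} variant of the \local{} model, a node communicates only in
the rounds in which it chooses to be awake, and the number of these rounds
measures its energy. Dufoulon, Fraigniaud, Rabie, and Zheng showed that
$O(\log\log n)$ awake rounds per node suffice for randomized
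$(\deg+1)$-list-coloring of $n$-node networks. They asked whether this can be
improved, even for $(\Delta+1)$-coloring. We determine the randomized
worst-case awake complexity of both problems up to a factor
$O(\log\log\log n)$. We give a Las Vegas algorithm with constant expected
average complexity that, with high probability, keeps each node awake for
$O(\sqrt{\log\log n})$ rounds and ends within $\poly\log n$ rounds. We then
prove that any $(\Delta+1)$-coloring algorithm with success probability
$1-1/n$ has awake complexity $\Omega(\sqrt{\log\log n}/\log\log\log n)$, even
on forests and with no limit on the number of rounds. For deterministic
algorithms we obtain the lower bound $\Omega(\sqrt{\log n}/\log\log n)$, which
nearly matches the known $O(\sqrt{\log n}\log^* n)$ upper bound.
\end{abstract}

\section{Introduction}

The \sleeping{} model of Chatterjee, Gmyr, and Pandurangan~\cite{CGP} describes
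networks whose nodes save energy by switching off. We study its \local{}
version. The network is an $n$-node graph $G=(V,E)$. Each node knows $n$, and
has a distinct identifier in $\{1,\dots,\poly(n)\}$. Time is divided into
synchronous rounds, and all nodes are awake in the first one. An awake node may
send messages of any size to its neighbors, receives the messages of its awake
neighbors, and computes. It then either terminates or selects the next round in
which it will be awake. Messages addressed to a sleeping node are lost.

The \emph{round complexity} is the time at which the last node terminates. The
\emph{worst-case awake complexity} is the largest number of rounds in which a
single node is awake. Averaging over the nodes instead of maximizing gives the
\emph{average} round and awake complexities. We write $[k]=\{1,\dots,k\}$.

\subsection{Our Results}

In $(\deg+1)$-list-coloring, each node $v$ holds a list $L_v$ of more than
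$\deg(v)$ colors, and must pick one of them so that adjacent nodes pick
different colors. If all lists are $[\Delta+1]$, where $\Delta$ is the maximum
degree, this is $(\Delta+1)$-coloring. Dufoulon, Fraigniaud, Rabie, and
Zheng~\cite{DFRZ} solved the list version with worst-case awake complexity
$O(\log\log n)$, and asked whether $o(\log\log n)$ is possible for
$(\Delta+1)$-coloring. We improve their bound quadratically, and keep their
other guarantees.

\begin{theorem}\label{thm:upper}
In the \sleeping{} \local{} model, $(\deg+1)$-list-coloring has a Las Vegas
algorithm with
\begin{itemize}
\item expected average round complexity, and hence expected average awake
complexity, $O(1)$;
\item worst-case awake complexity $O(\sqrt{\log\log n})$, with high probability;
\item round complexity $\poly\log n$, with high probability.
\end{itemize}
\end{theorem}

Our main contribution is that the square root is optimal.

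\begin{theorem}\label{thm:lower}
Consider an algorithm in the \sleeping{} \local{} model that, on every $n$-node
forest, with probability at least $1-1/n$, outputs a $(\Delta+1)$-coloring while
no node is awake in more than $A$ rounds. Then
\[
A=\Omega\!\left(\frac{\sqrt{\log\log n}}{\log\log\log n}\right).
\]
If the algorithm is deterministic, then $A=\Omega(\sqrt{\log n}/\log\log n)$.
Both bounds hold whatever the round complexity, even if the nodes know $n$ and
$\Delta$, and the identifiers are $1,\dots,n$.
\end{theorem}

The worst-case awake complexity of both problems is therefore
$(\log\log n)^{1/2+o(1)}$ with randomization. Together with~\cite{BFOR},
Theorem~\ref{thm:lower} shows that it is $(\log n)^{1/2+o(1)}$ without.

\subsection{Related Work}

In the \local{} model, $O(\Delta^2)$ colors can be reached in $O(\log^*n)$
rounds~\cite{Linial}. With $\Delta+1$ colors, $\tilde O(\log^{5/3}n)$
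deterministic rounds and $\tilde O(\log^{5/3}\log n)$ randomized rounds
suffice~\cite{GG,HKNT}. Balliu et al.~\cite{LB} recently proved that
$O(\Delta)$-coloring requires
$\Omega(\min\{\log\Delta/\log\log\Delta,\log_\Delta n\})$ deterministic rounds.
They derived the bounds $\Omega(\sqrt{\log n/\log\log n})$ for deterministic
algorithms and $\Omega(\sqrt{\log\log n/\log\log\log n})$ for randomized ones.
Theirs is the closest lower bound to ours, but it counts rounds. It does not
directly bound the awake complexity, since a node that wakes up a few times may
learn about arbitrarily distant nodes.

In the \sleeping{} model, Barenboim and Maimon~\cite{BM} solved coloring
deterministically with awake complexity $O(\log\Delta+\log^*n)$. Balliu,
Fraigniaud, Olivetti, and Rabie~\cite{BFOR} obtained
$O(\sqrt{\log n}\log^*n)$. The best randomized bound that we know to be stated
in the literature is the $O(\log\log n)$ of~\cite{DFRZ}, and the same bound
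holds for maximal independent set~\cite{DMP}. Theorem~\ref{thm:upper} combines
graph shattering~\cite{BEPS} with the clustering method of~\cite{BFOR}, to
which the square root is due. We add a shattering step that uses few awake
rounds, and we avoid the $\log^*n$ factor. Awake lower bounds are known for
global problems such as broadcast and minimum spanning tree~\cite{CDH,AMP},
and for several problems when messages are short~\cite{DPR}.

Our lower bound borrows the ID graphs of Brandt et al.~\cite{BCG}, which are
also used in~\cite{LB}, and the derandomization of Chang, Kopelowitz, and
Pettie~\cite{CKP}. It also uses random labels as in color-coding~\cite{AYZ},
and Hellinger distances as in information complexity~\cite{BJKS}.

\section{Distributed Coloring}

We prove Theorem~\ref{thm:upper} here. Assume that $n$ is large, and let
$\ell=\lceil\log\log n\rceil$. The algorithm has four phases, each of a fixed
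duration.
\begin{itemize}
\item The first phase runs $\lceil\sqrt\ell\,\rceil$ iterations of the random
color trial used in~\cite{DFRZ}. With probability $1/2$ a node proposes a
uniform color from its list, and it keeps this color if no neighbor proposes
it.
\item The second phase, as in~\cite{DFRZ}, uses~\cite{HKNT} to lower the
maximum degree to $\log^7 n$.
\item The third phase breaks the uncolored graph into components of
polylogarithmic size.
\item The fourth phase colors these components deterministically.
\end{itemize}
A node deletes from its list the colors taken by its neighbors. So its list
always has more colors than it has uncolored neighbors. We rely on the
following known results.

\begin{lemma}[Theorem 1 in~\cite{HKNT}, with degree bound $n$]\label{lem:hknt}
For every constant $a$, there is an $O(\log^*n)$-round randomized \local{}
algorithm that partially colors any $(\deg+1)$-list-coloring instance, leaving
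each node of degree at least $\log^7n$ uncolored with probability at most
$n^{-a}$.
\end{lemma}

\begin{lemma}[\cite{Linial}]\label{lem:linial}
In a graph of maximum degree $d$, a proper $M$-coloring can be
deterministically reduced to $O(d^2\log M)$ colors in one round, and to
$O(d^2)$ colors in $O(\log^*M)$ rounds.
\end{lemma}

We also use two procedures of Barenboim and Maimon~\cite{BM}.

\emph{Scheduling.} Suppose that each node is assigned one of $k$ consecutive
time slots. View the slots as the leaves of a balanced binary tree. For each
inner vertex, insert one round between its two subtrees, and wake up in that
round the nodes of both subtrees. With $O(\log k)$ awake rounds, each node then
learns before its slot what its neighbors did in all earlier slots.

\emph{Gathering.} Suppose that a rooted tree has labels in $[k]$ that increase
away from the root, and that each node knows the label of its parent. A
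convergecast and a broadcast take $O(k)$ rounds and $O(1)$ awake rounds: a node
wakes up only at the times given by its own label and by that of its parent.

\begin{lemma}\label{lem:shatter}
There is a partial list-coloring algorithm, running in $\poly(\ell)$ rounds
with awake complexity $O(\log\ell+\log^*n)$, that leaves each node uncolored
with probability at most $2^{1-\ell^2}$. If the maximum degree is
$d\le\log^7n$, then with high probability all uncolored components have
$O(\log^{15}n)$ nodes.
\end{lemma}

\begin{proof}
Let $q=1/(8\ell^2)$. Each node picks class $i\ge1$ with probability
$q(1-q)^{i-1}$, and announces it. Let $s_v$ count the neighbors of $v$ in its
class, and $m_v$ those in its class or a later one. We schedule the classes
$1,\dots,8\ell^4$, one per slot. In a slot, each node with $s_v>\ell^4$ first
draws $\ell^2$ independent uniform colors from its list, as in~\cite{SW}. It
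keeps one that no neighbor has drawn, if there is one. The nodes with
$s_v\le\ell^4$ then compute an auxiliary $O(\ell^8)$-coloring by
Lemma~\ref{lem:linial}, schedule its color classes, and all get colored
greedily. The complexity bounds follow.

Call $v$ \emph{unlucky} if its class exceeds $8\ell^4$, or if
$s_v>\max\{\ell^4,4qm_v\}$. Given the class of $v$ and $m_v$, the variable
$s_v$ is binomial with parameters $m_v$ and $q$. So $v$ is unlucky with
probability at most $e^{-\ell^2}+(e/4)^{\ell^4}\le2^{-\ell^2}$. A lucky node
with $s_v>\ell^4$ begins its slot with $|L_v|>m_v\ge2\ell^2s_v$. Whatever its
neighbors draw, it fails with probability at most $2^{-\ell^2}$.

Let $S$ be a set of nodes at pairwise distance at least $3$. Its nodes are
unlucky independently. Given the classes, reveal the draws slot by slot, with
those of $S$ last in each slot. This shows that all of $S$ stays uncolored with
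probability at most $(2^{1-\ell^2})^{|S|}$. By greedy selection, a connected
set of more than $s(d^2+1)$ nodes contains such a set $S$ of size $s$ that is
connected in the third power of the graph. There are at most $n(4d^3)^s$ of
these sets. A union bound with $s=\lceil\log n\rceil$ concludes.
\end{proof}

The next lemma adapts the clustering of~\cite{BFOR}.

\begin{lemma}\label{lem:small}
Suppose that all components have at most $N\ge2$ nodes, where $N$ is known. Then
$(\deg+1)$-list-coloring can be solved deterministically in $\poly(N,\log n)$
rounds, with awake complexity $O(\sqrt{\log N}+\log^*n)$.
\end{lemma}

\begin{proof}
A \emph{cluster} is a connected set of nodes that all know its induced
subgraph, and so agree on a rooted spanning tree. Its identifier is the
smallest one among its nodes. By gathering, one round on the graph of clusters
costs $O(N)$ rounds, and $O(1)$ awake rounds for the nodes of the awake
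clusters.

Let $b=\lceil2^{\sqrt{\log N}}\rceil$. Initially each node is an active
cluster. One iteration, on the graph of active clusters, goes as follows.
Compute a distance-$2$ coloring $\lambda$ with $O(N^2\log n)$ colors, which
takes two rounds by Lemma~\ref{lem:linial}. Call a cluster \emph{big} if it has
at least $b$ neighbors. A cluster with no big cluster in its closed
neighborhood retires. For any other cluster $C$, let $a(C)$ be the big cluster
of least $\lambda$ in its closed neighborhood.

If $a(C)\ne C$, then $C$ takes the label $2\lambda(a(C))+1$ and the parent
$a(C)$. If $a(C)=C$, then $C$ takes the label $2\lambda(C)$, and its parent is
any neighbor $C'$ with $a(C')\neq C$, if one exists. In the first case the
parent has label at most $2\lambda(a(C))$. In the second case
$\lambda(a(C'))<\lambda(C)$. So parents have smaller labels, and we obtain a
forest. Each root is big, and all its neighbors are its children. By gathering,
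each tree merges into one active cluster, made of more than $b$ old ones.

An iteration costs $O(1)$ awake rounds, and all clusters have retired after
$O(\sqrt{\log N})$ iterations. The clusters that retired in the same iteration
induce a graph of degree less than $b$. We color all these graphs in parallel
with $O(b^2)$ colors, using $O(\log^*n)$ awake rounds. The pairs (iteration,
color) properly color the retired clusters with $2^{O(\sqrt{\log N})}$ values.
We schedule these values, and each cluster colors its nodes greedily in its
slot.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The last three phases apply Lemmas~\ref{lem:hknt}, \ref{lem:shatter},
and~\ref{lem:small}, the last with $N=O(\log^{15}n)$. With high probability all
nodes get colored within $\poly\log n$ rounds, and each is awake
$O(\sqrt\ell+\log\ell+\log^*n)=O(\sqrt\ell)$ times.

To make the algorithm Las Vegas, treat the colors of these phases as tentative.
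At the end of a phase, a node confirms its tentative color and terminates if
the color is in its list and no neighbor holds it. Nodes left after the fourth
phase repeat the color trial until they succeed.

In a color trial, each uncolored neighbor blocks the proposal of $v$ with
probability at most $1/(2|L_v|)$. Hence $v$ succeeds with probability at least
$1/4$, as shown in~\cite{DFRZ}. The expected termination time of any node is
thus at most
\[
O(1)+(3/4)^{\sqrt\ell}\poly(\ell)+2^{1-\ell^2}\poly\log n=O(1).\qedhere
\]
\end{proof}

\section{The Lower Bound}

The proof of Theorem~\ref{thm:lower} goes through a relaxation of coloring. Fix
a finite probability space $\mathcal H$. In a \emph{$p$-tagged coloring}, each
node outputs a color in $[\Delta+1]$ and a \emph{tag}, which is an event of
$\mathcal H$ of probability at least $p$. Adjacent nodes may have the same
color, provided that their tags are disjoint. A \emph{radius-$T$ algorithm}
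computes the output of each node as a function of its radius-$T$ ball,
identifiers included. There are two steps.
\begin{itemize}
\item An algorithm with awake complexity $A$ on trees with $\Delta^{O(A)}$
nodes yields a radius-$O(A)$ algorithm for $A^{-O(A)}$-tagged coloring.
\item No such algorithm exists for a suitable $\Delta=2^{O(A\log^2A)}$.
\end{itemize}
The second step is the following proposition, proved in
Section~\ref{sec:tagged}.

\begin{proposition}\label{prop:tagged}
For every sufficiently large $T$ and every $p\in(0,1]$, there is $\Delta\ge T$
with
\[
\log\Delta=O\big((T+\log(1/p))\log T\big)
\]
such that no radius-$T$ algorithm computes a $p$-tagged coloring of all trees
with maximum degree at most $\Delta$ and distinct identifiers in $[M]$, where
$M=\lceil e^{\Delta^3}\rceil$.
\end{proposition}

For $p=1$, this gives the dependence $\log\Delta/\log\log\Delta$ first proved
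in~\cite{LB}. We need $p=T^{-\Theta(T)}$, which also covers ordinary colorings
with about $\Delta/p$ colors. This is far more than $O(\Delta)$, and our proof
is different. We now carry out the first step.

\begin{lemma}\label{lem:sim}
Let $\Delta$ be sufficiently large, and let $N=\Delta^{8A+12}$. Suppose that a
deterministic algorithm with awake complexity $A$ properly colors, with colors
in $[\Delta+1]$, all trees with maximum degree at most $\Delta$ and distinct
identifiers in $[N]$. Then a radius-$(6A+4)$ algorithm computes a $p$-tagged
coloring, with $p=\frac12(2A^3)^{-A}$, of all trees with maximum degree at most
$\Delta$ and distinct identifiers in $[\lceil e^{\Delta^3}\rceil]$.
\end{lemma}

\begin{proof}
Apply one round of Lemma~\ref{lem:linial} to the $(4A+3)$-th power of the input
tree. This gives new identifiers in $[N]$ that are distinct in every subtree of
diameter at most $4A+3$. The sleeping algorithm is correct on each such
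subtree, with ports ordered by identifier. By adding idle rounds, we may assume
that each node is awake exactly $A$ times. The $i$-th \emph{transmission} of a
node is its $i$-th awake round together with the messages it then sends. It is
determined by the initial knowledge of the node and by what the node received
in its first $i-1$ awake rounds.

\emph{The simulation.} Each node $u$ maintains a subtree $\cT_u$ of the input,
initially the star of $u$, and privately runs the sleeping algorithm on
$\cT_u$. This tree has one \emph{branch} at each neighbor $v$. We write
$\cT_u-v$ for $\cT_u$ without that branch. By the transmissions of $u$ we mean
those it makes in $\cT_u$, and we call their rounds $t_1(u)<\dots<t_A(u)$.

The \emph{expected reply} of $v$ in round $t_i(u)$ is the message to $u$ in the
$i$-th transmission of $v$ if $t_i(v)=t_i(u)$, and silence otherwise. A branch
at $v$ is \emph{$k$-faithful} if, when attached to a node that just makes the
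first $k$ transmissions of $u$, it gives the expected replies in rounds
$t_1(u),\dots,t_k(u)$. Every branch is $0$-faithful.

There are $A$ stages. In stage $k$, the following step is performed twice, by
all nodes in parallel. Each node $v$ offers $\cT_v-u$ to each neighbor $u$. If
the current branch of $\cT_u$ at $v$ is $(k-1)$-faithful and the offer is
$k$-faithful, then $u$ replaces the branch by the offer.

Such a replacement does not change what $u$ receives in its first $k-1$ awake
rounds. Hence \emph{the first $k$ transmissions of every node are fixed from
the start of stage $k$}, and so is the meaning of $k$-faithful. Node $u$ can
perform a step knowing its tree and those of its neighbors. All trees have
depth at most $2A+1$, and the total radius is $(4A+3)+1+2A=6A+4$.

\emph{The output.} Node $u$ outputs its color in the final tree $\cT_u$. From
now on, $t_i(u)$ denotes the final value. Let $\cT_u^k$ be the tree of $u$
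between the two steps of stage $k$. Let $R_u$ be the set of rounds, other than
$t_1(u),\dots,t_A(u)$, in which $u$ is awake in one of
$\cT_u^1,\dots,\cT_u^A$. Then $|R_u|\le A^2$.

Only finitely many rounds occur on trees with identifiers in $[N]$. Let $h$
label these rounds independently, using each $i\in[A]$ with probability
$1/(2A^3)$, and $0$ otherwise. The tag of $u$ is the event
\[
h(t_i(u))=i\ \text{ for all } i\in[A],\qquad\text{and}\qquad
h(t)=0\ \text{ for all } t\in R_u .
\]
Its probability is at least $(2A^3)^{-A}(1-1/(2A^2))^{A^2}\ge p$.

\emph{Correctness.} Let $u$ and $v$ be adjacent nodes whose tags intersect. The
following facts hold, also with $u$ and $v$ exchanged.
\begin{enumerate}
\item[(a)] If $t_i(u)=t_j(v)$, then $i=j$.
\item[(b)] For $i\le k$, if $v$ is awake in round $t_i(u)$ in $\cT_v^k$, then
$t_i(v)=t_i(u)$.
\end{enumerate}
We show by induction that, after stage $k$, the branch of $\cT_u$ at $v$ and
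the branch of $\cT_v$ at $u$ are both $k$-faithful. By symmetry, assume
$t_k(v)\le t_k(u)$. Let $C$ be the tree $\cT_u-v$ at the start of stage $k$. By
the induction hypothesis, $C$ has the following property: in any execution in
which $u$ gets the expected replies from the side of $v$, its first $k$
transmissions in $C$ are the fixed ones.

Attach $C$ to a node that just makes the first $k$ transmissions of $v$. By
(a), $u$ gets the expected replies, so it makes its fixed first $k$
transmissions. Its other transmissions come after round $t_k(u)\ge t_k(v)$. By
(a) again, $C$ is $k$-faithful, and $v$ accepts it in the first step.

Now consider the execution on $\cT_v^k$, which contains $C$. Node $v$ makes its
fixed first $k$ transmissions. By (b), it gives the expected replies in rounds
$t_1(u),\dots,t_k(u)$, so $u$ also makes its fixed first $k$ transmissions.
This execution shows that $\cT_v^k-u$ is $k$-faithful, and $u$ accepts it in
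the second step. The branch at $u$ stays $k$-faithful, so the induction is
complete.

Finally, join the final trees $\cT_u-v$ and $\cT_v-u$ by the edge $uv$. The
result has diameter at most $4A+3$. By $A$-faithfulness, (a), and induction on
the rounds, $u$ behaves in it as in $\cT_u$, and $v$ as in $\cT_v$. Their
colors therefore differ.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $A$ exceeds a large constant. Take $\Delta$ from
Proposition~\ref{prop:tagged}, for $T=6A+4$ and $p=\frac12(2A^3)^{-A}$. Then
$N=\Delta^{8A+12}$ satisfies $\log N=O(A^2\log^2A)$, and no algorithm satisfies
the hypothesis of Lemma~\ref{lem:sim}.

Suppose that $n\ge N+\Delta+1$. Complete each tree with degree at most $\Delta$
and identifiers in $[N]$ to an $n$-node forest of maximum degree $\Delta$, by
adding a disjoint star and isolated nodes. A deterministic algorithm for these
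forests would satisfy the hypothesis of Lemma~\ref{lem:sim}. So
$\log n=O(A^2\log^2A)$ in the deterministic case.

In the randomized case we argue as in~\cite{CKP}. There are at most $2^{N^2}$
such trees. If $n>2^{N^2}$, a union bound lets us fix the random bits of each
identifier so that the algorithm succeeds on all of the forests, which is again
impossible. So $\log\log n=O(A^2\log^2A)$. Both bounds follow.
\end{proof}

\section{Hardness of Tagged Coloring}\label{sec:tagged}

It remains to prove Proposition~\ref{prop:tagged}. Assume that a radius-$T$
algorithm exists. We grow the views of two adjacent nodes at random, and show
that they may end with the same color and intersecting tags.
\begin{itemize}
\item We choose the law of growth so that a typical neighbor has little
influence on the color of a node, whatever this neighbor does. Two adjacent
nodes then behave almost like independent copies.
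\item The error in this approximation is as large as the collision probability
$1/\Delta$ that we want to preserve. It becomes much smaller for
\emph{balanced} pairs, in which each node narrows down its color in a way that
the other could not foresee.
\item We show that enough independent pairs are balanced.
\end{itemize}
Throughout, $T$ is sufficiently large, and
\[
J=\lceil\log_2(2T)\rceil,\quad K=\lceil100^T/p^3\rceil,\quad
\theta=K^{50J},\quad \Delta=\theta^{12},\quad c=\Delta+1 .
\]
This $\Delta$ has the required size. For functions $f,g$ on $[c]$, let
$\ip fg=\frac1c\sum_yf(y)g(y)$.

\subsection{Growing a View}

We use a variant of the ID graphs of~\cite{BCG}. Let $\rho=e^{-\Delta^2}$ and
$d=\rho^{-3}$.

\begin{lemma}\label{lem:id}
There is a graph $H$ on $[M]$, of girth more than $2T+1$, whose edges have types
in $[\Delta]$, such that for each type $i$ and all $f,f':[M]\to[0,1]$,
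\[
\Big|\frac1{dM}\sum_{(u,v)\text{ of type }i}f(u)f'(v)-\E f\cdot\E f'\Big|
\le\rho .
\]
The sum is over ordered pairs, and the means are uniform on $[M]$.
\end{lemma}

\begin{proof}
Independently for each pair of nodes, create an edge of type $i$ with
probability $d/M$ for each $i$, and no edge otherwise. By bilinearity it
suffices to treat indicator functions. For fixed $i,f,f'$, Chernoff's bound
shows that the error exceeds $\rho/2$ with probability
$e^{-\Omega(\rho^2dM)}=e^{-\Omega(M/\rho)}$. There are only $\Delta4^M$ choices.
The expected number of cycles of length at most $2T+1$ is at most
$2(\Delta d)^{2T+1}=o(M)$. So, for some outcome, all errors are at most
$\rho/2$, and deleting at most $M$ edges destroys these cycles. This adds at
most $2/d\le\rho/2$ to each error.
\end{proof}

A subtree of $H$ is \emph{legal} if no two of its edges at a node have the same
type. A \emph{state} at time $t\in\{0,\dots,T\}$ is a rooted legal tree of depth
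at most $t$. Its branch on \emph{port} $i$ is the part attached to the root by
an edge of type $i$, and may be empty. At time $0$, a \emph{move} on port $i$ is
the choice of a type-$i$ neighbor of the root, or of none. At a time $0<t<T$, it
is a legal choice of children for the depth-$t$ nodes of that branch. By the
girth of $H$, any combination of one move per port gives a state at time $t+1$.
A state determines its predecessors, and a state at time $T$ determines a color
and a tag.

A \emph{policy} gives a distribution of moves for each port of each state at a
time less than $T$. Drawing the moves independently yields a Markov chain, whose
trajectories we call \emph{free runs}. Let $\mu_\omega$ be the law of the final
color of the free run from state $\omega$, and define
\[
g_\omega(y)=\min\{\theta^2,\ 1+\lfloor c\mu_\omega(y)\rfloor\}.
\]
Along a free run $(\omega_t)$, the process $\mu_{\omega_t}$ is a martingale. By
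concavity,
\begin{equation}\label{eq:g}
\E[g_{\omega_{t+1}}\mid\omega_t]\le\min\{\theta^2,1+c\mu_{\omega_t}\}
\le2g_{\omega_t}.
\end{equation}

A \emph{seed} consists of a sample $h$ from $\mathcal H$ and of $\theta^9$
uniform \emph{sample colors}, all independent. Seeds are independent of runs.
Given a seed, the \emph{short record} of a sequence $\omega_s,\dots,\omega_T$ is
its final color $x$, with one bit telling whether its tag contains $h$. The
\emph{long record} also lists the values of $g_{\omega_s},\dots,g_{\omega_T}$ at
$x$ and at the sample colors. There are $2c\le e^K$ short records, and at most
$2c\,\theta^{2(\theta^9+1)(T+1)}\le e^{\theta^{10}}$ long ones.

Let $\omega$ be a state at time $t<T$, let $m$ be a move on port $i$, and let
$\star\in\{\sh,\lo\}$. Given a seed, let $\alpha$ be the law of the
$\star$ record of $\omega_{t+1},\dots,\omega_T$ in the free run from $\omega$.
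Let $\tilde\alpha$ be this law when the first move on port $i$ is forced to be
$m$. Define
\[
D^\star(x)=\E_{\rm seed}\sum_{z\text{ of color }x}
\Big(\sqrt{\alpha(z)}-\sqrt{\tilde\alpha(z)}\Big)^2,\qquad
I(\omega,i,m)=\sum_x\Big(\frac{D^\sh(x)}K+\frac{D^\lo(x)}{\theta^{10}}\Big).
\]
We call $I(\omega,i,m)$ the \emph{influence} of the move. Let $\tilde\mu$ be the
law of the final color when $m$ is forced. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:marg}
D^\star(x)\ge\Big(\sqrt{\mu_\omega(x)}-\sqrt{\tilde\mu(x)}\Big)^2 .
\end{equation}

\begin{lemma}\label{lem:policy}
There are a policy and numbers $P_i(\omega)\ge0$ such that
$\sum_iP_i(\omega)\le2(T-t)$ for each state $\omega$ at time $t$, and, for
\emph{every} move $m$ on port $i$,
\[
I(\omega,i,m)+\E[P_i(\omega')]\le P_i(\omega),
\]
where $\omega'$ is the next state when $m$ is forced.
\end{lemma}

\begin{proof}
Set $P_i=0$ at time $T$, and proceed backwards. Fix $\omega$ at time $t$. The
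policy is already defined at later times, and so are the records of
$\omega_{t+1},\dots,\omega_T$. For a tuple $\pi=(\pi_1,\dots,\pi_\Delta)$ of
distributions of moves at $\omega$, let $a_i(\pi,m)$ be the left-hand side of
the inequality. It is continuous in $\pi$. By Kakutani's fixed-point theorem,
there is a $\pi$ in which each $\pi_i$ is supported on the maximizers of
$a_i(\pi,\cdot)$. Use this $\pi$, and set
\[
P_i(\omega)=\max_ma_i(\pi,m)=\E_{m\sim\pi_i}a_i(\pi,m).
\]
The sum $\sum_z(\sqrt{\alpha(z)}-\sqrt{\tilde\alpha(z)})^2$ is at most the
Kullback--Leibler divergence of $\tilde\alpha$ from $\alpha$. For a fixed seed,
its mean over $m\sim\pi_i$ is thus at most the mutual information between the
record and the move on port $i$. The moves are independent, so these mutual
informations add up to at most the entropy of the record. Therefore
$\sum_i\E_{m\sim\pi_i}I(\omega,i,m)\le2$, and
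$\sum_iP_i(\omega)\le2+2(T-t-1)$.
\end{proof}

Fix this policy. States at time $0$ are identifiers, and each identifier $u$ has
a port $i$ with $P_i(u)\le2T/\Delta$. By pigeonhole, there are a port $i_0$ and
a set $Z\subseteq[M]$ of density at least $1/(\Delta(c+1)^c)$ such that all
$u\in Z$ satisfy $P_{i_0}(u)\le2T/\Delta$ and have the same function
$\lfloor c\mu_u\rfloor$. Let $\bar\mu$ be the mean of $\mu_u$ over $Z$. The
common function $g^0=g_u$ satisfies $g^0\le1+c\bar\mu$.

\subsection{Growing an Edge}

Let $uv$ be an edge of type $i_0$ with $u,v\in Z$. The \emph{edge process}
$(U_t,V_t)$ starts at $(u,v)$. In step $t$, which leads to time $t+1$, the move
of $U_t$ on port $i_0$ is forced: the new branch is $V_t$ without its own branch
on port $i_0$. The move of $V_t$ on port $i_0$ is forced symmetrically. All other
moves are drawn independently from the policy. By the girth of $H$, the states
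$U_T$ and $V_T$ are the balls of $u$ and $v$ in one legal tree. So they never
have equal colors and intersecting tags.

We write $\mu_U^t$ and $g_U^t$ for $\mu_{U_t}$ and $g_{U_t}$. The symbols
$\tilde\mu_U^t$, $D_{U,t}^\star$, and $I_{U,t}$ refer to the forced move in step
$t$. The same notation is used for $V$. A \emph{weight for $U$} is a sequence
$B_t\ge0$ of functions of $(U_t,V_t)$ such that
$\E[B_{t+1}\mid U_{t+1},V_t]\le B_t$. By Lemma~\ref{lem:policy}, a weight
satisfies
\[
\E[B_{t+1}P_{i_0}(U_{t+1})\mid U_t,V_t]
\le B_t\,\E[P_{i_0}(U_{t+1})\mid U_t,V_t]
\le B_t\big(P_{i_0}(U_t)-I_{U,t}\big).
\]
Summing over $t$ gives
\begin{equation}\label{eq:weight}
\E\sum_{t<T}B_tI_{U,t}\le2TB_0/\Delta .
\end{equation}

A \emph{test} is a predicate of a seed and of the long records of two full
trajectories. The \emph{plain test} passes if the two colors are equal and both
tags contain $h$. We only use tests that imply the plain test. The \emph{value}
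of a test is the probability that it passes on two independent free runs with
uniform starting points in $Z$.

In the edge process, let $\Psi_t(x)$ be the probability, given $(U_t,V_t)$, that
the test passes with color $x$ if both trajectories are completed by independent
free runs. Then $\Psi_T=0$.

\begin{lemma}\label{lem:edge}
If a test has value $\psi\ge e^{-\Delta}$, then the edge $uv$ can be chosen so
that $\sum_x\Psi_0(x)\ge\psi/2$.
\end{lemma}

\begin{proof}
Let $\psi(u,v)$ be the probability of passing for independent free runs from $u$
and $v$. For a fixed seed, this probability is a sum of at most $e^{2\Delta}$
products $f(u)f'(v)$, one for each accepted pair of records. Let $\zeta$ be the
density of $Z$. Lemma~\ref{lem:id}, applied to these functions restricted to $Z$
and to the indicator of $Z$, gives
\[
\frac1{dM}\sum_{(u,v)\in Z^2\text{ of type }i_0}
\Big(\psi(u,v)-\frac\psi2\Big)\ \ge\ \frac{\zeta^2\psi}2-\rho\,(e^{2\Delta}+1).
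\]
This is positive, since $\zeta^2\psi\ge e^{-O(\Delta\log\Delta)}$.
\end{proof}

\begin{lemma}\label{lem:step}
For any test with $\star=\lo$, and for the plain test with $\star=\sh$,
\[
\Psi_t(x)\le4\,\E[\Psi_{t+1}(x)\mid U_t,V_t]
+2D_{U,t}^\star(x)\mu_V^t(x)+2D_{V,t}^\star(x)\mu_U^t(x).
\]
\end{lemma}

\begin{proof}
Fix the seed and $(U_t,V_t)$. Let $\alpha,\beta$ be the laws of the two future
records in free runs, and $\tilde\alpha,\tilde\beta$ their laws with the forced
moves. Then $\Psi_t(x)$ sums $\alpha(z)\beta(z')$ over the accepted pairs of
color $x$. The conditional mean of $\Psi_{t+1}(x)$ sums
$\tilde\alpha(z)\tilde\beta(z')$ over the same pairs. For nonnegative numbers,
\[
\alpha\beta\le4\tilde\alpha\tilde\beta+(\alpha-2\tilde\alpha)^+\beta
+\alpha(\beta-2\tilde\beta)^+,
\qquad
(\alpha-2\tilde\alpha)^+\le2\big(\sqrt\alpha-\sqrt{\tilde\alpha}\big)^2 .
\]
Sum these inequalities, and average over the seed.
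\end{proof}

As a first application, we show that $\bar\mu$ is spread out. By Jensen's
inequality, the plain test has value at least $p^2\sum_x\bar\mu(x)^2\ge p^2/c$.
On the other hand, Lemma~\ref{lem:step} and~\eqref{eq:weight} with $B_t=1$ give
$\sum_x\Psi_0(x)\le8KT4^T/\Delta$ for every choice of the edge. By
Lemma~\ref{lem:edge}, $c\sum_x\bar\mu(x)^2\le32KT4^T/p^2\le K^2$. Using Markov's
inequality for the second bound, we get
\begin{equation}\label{eq:spread}
\ip{g^0}{g^0}\le2K^2\quad\text{and}\quad\bar\mu(X)\ge\tfrac12,
\qquad\text{where } X=\{x:\tfrac14\le c\bar\mu(x)\le4K^2\}.
\end{equation}

\subsection{Balanced Pairs}

The \emph{crossing time} of a color $x$ in a trajectory $U$ is the first $t$ with
$g_U^t(x)>\theta$, that is, with $c\mu_U^t(x)\ge\theta$. The final color crosses
by time $T$. If $x$ has the same crossing time $\tau\ge1$ in $U$ and $V$, define
\[
\Gamma_x(U,V)=\frac{g_U^\tau(x)}{\ip{g_U^\tau}{g_V^{\tau-1}}}
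\prod_{t=1}^{\tau-1}\frac{\ip{g_U^t}{g_V^t}}{\ip{g_U^t}{g_V^{t-1}}}.
\]
Otherwise let $\Gamma_x(U,V)=0$. Two trajectories with final color $x$ are
\emph{balanced} if both $\Gamma_x(U,V)$ and $\Gamma_x(V,U)$ are at least $K^6$.

This subsection does not involve the edge process. Instead we draw
$x\sim\bar\mu$, and then independent \emph{copies} of the free run with a uniform
start in $Z$, conditioned on ending with color $x$. Marginally, each copy is a
free run.

\begin{lemma}\label{lem:balanced}
Let $m_0=T(2^J+1)$. With probability at least $p^2/(18m_0)$, the color $x$ is in
$X$, the first two copies are balanced, and both of their tags contain $h$.
\end{lemma}

\begin{proof}
Take $m=\lceil2m_0/p\rceil$ copies. We prove the following claim: with
probability at least $1/4$, we have $x\in X$ and any $m_0$ of the copies include
a balanced pair.

The claim implies the lemma. Let $n_h$ count the copies whose tags contain $h$.
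On the event of the claim, these copies include at least $n_h-m_0$ balanced
pairs, and $\E_hn_h\ge pm\ge2m_0$. By symmetry, the desired probability is at
least $(m_0/4)/\binom m2\ge p^2/(18m_0)$.

\medskip\noindent\emph{New information.}
Fix $\tau\in[T]$. In this proof, $U_t$ is empty for $t<0$, and stands for
$U_\tau$ when $t>\tau$. Probabilities are evaluated at the realized values. For a
tuple $\mathcal V$ of states of the copies, let
$r(\mathcal V)=\log_K(\Pr[x\mid\mathcal V]/\bar\mu(x))$. For distinct copies
$U,V,W$ and $a,b\in\mathbb Z\cup\{\infty\}$, let
\begin{align*}
\eta_{U|VW}(a,b)
&=\sum_{t=-1}^{\tau-1}\big(r(U_{t+1},V_{t-a},W_{t-b})-r(U_t,V_{t-a},W_{t-b})\big)\\
&=\sum_{t=-1}^{\tau-1}\log_K
\frac{\Pr[U_{t+1}\mid U_t,x]}{\Pr[U_{t+1}\mid U_t,V_{t-a},W_{t-b}]} .
\end{align*}
The two forms agree by Bayes' rule and independence given $x$. This quantity is
what $U$ reveals about $x$ to an observer who sees $V$ and $W$ with delays $a$
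and $b$. Write $\eta_{U|V}(a)=\eta_{U|VW}(a,\infty)$. Note that
$\eta_{U|V}(a)=r(U_\tau)$ for $a\ge\tau$. Finally, let
\[
C_{UV}=\prod_{t=0}^{\tau-1}\frac{\ip{g_U^{t+1}}{g_V^t}}{2\ip{g_U^t}{g_V^t}} .
\]
Consider the following inequalities.
\begin{enumerate}
\item[(T1)] $-\eta_{U|VW}(a,b)\le1$.
\item[(T2)] $\eta_{U|VW}(a,b)-\eta_{U|VW}(a',b')\le1$, for $a\le a'$ and
$b\le b'$.
\item[(T3)] $r(\mathcal V)-r(U_\tau,V_\tau,W_\tau)\le1$, for each subtuple
$\mathcal V$ of $(U_\tau,V_\tau,W_\tau)$.
\item[(T4)] $\log_KC_{UV}-r(U_\tau)+\eta_{U|V}(0)\le1$.
\item[(T5)] $\log_KC_{UV}-r(V_{\tau-1})\le1$.
\end{enumerate}
We check that each left-hand side $\xi$ satisfies $\E K^\xi\le1$. In (T1),
(T2), and (T4), $K^\xi$ is a product over $t$ of ratios. Each denominator is the
true conditional probability of $U_{t+1}$, and each numerator is a
subprobability of $U_{t+1}$ under the same conditioning. In (T1) we condition on
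$U_t$, $x$, and all of $V$ and $W$. In (T2) we condition on
$(U_t,V_{t-a},W_{t-b})$. In (T4) we condition on $(U_t,V_t)$, and the numerator
\[
\Pr[U_{t+1}\mid U_t]\cdot\frac{\ip{g_U^{t+1}}{g_V^t}}{2\ip{g_U^t}{g_V^t}}
\]
has total mass at most $1$ by~\eqref{eq:g}. In (T3), $K^\xi$ is one such ratio,
for the variable $x$. In (T5), the factor
$K^{-r(V_{\tau-1})}=\Pr[V_{\tau-1}]/\Pr[V_{\tau-1}\mid x]$ shows that $\E K^\xi$
is at most the mean of $C_{UV}$ for independent free runs. This is at most $1$
by~\eqref{eq:g}.

By Markov's inequality, each inequality fails with probability at most $1/K$.
Over all $\tau$, all triples of copies, and all delays, there are
$O(T^5m^3)=\poly(T)/p^3$ distinct inequalities. By~\eqref{eq:spread}, with
probability at least $1/4$ they all hold and $x\in X$. Assume this from now on.

Since $g^0(x)\le1+4K^2$, the crossing times of $x$ lie in $[T]$. Among any $m_0$
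copies, some $2^J+1$ have the same crossing time $\tau$. We restrict attention to
them, and suppose that no two are balanced. Each of them satisfies
\begin{equation}\label{eq:r}
r(U_\tau)\ge\log_K\frac\theta{4K^2}\ge50J-3,\qquad K^{r(U_{\tau-1})}\le4\theta .
\end{equation}

\medskip\noindent\emph{Every pair is ordered.}
Write $U\to V$ if $\eta_{U|V}(0)<10$. By the definitions and~\eqref{eq:spread},
\[
\Gamma_x(U,V)=\frac{g_U^\tau(x)}{2^\tau C_{UV}\ip{g^0}{g^0}}
\ge\frac{4g_U^\tau(x)}{K^3C_{UV}} .
\]
If $g_U^\tau(x)=\theta^2$, then (T5) and~\eqref{eq:r} give
$\Gamma_x(U,V)\ge\theta/K^4\ge K^6$. Otherwise
$g_U^\tau(x)\ge c\mu_U^\tau(x)\ge K^{r(U_\tau)}/4$, and (T4) gives
$\Gamma_x(U,V)\ge K^{\eta_{U|V}(0)-4}$. So every unbalanced pair satisfies
$U\to V$ or $V\to U$. Choose one arrow per pair to obtain a tournament.

\medskip\noindent\emph{The tournament is transitive.}
For three copies $U,V,W$ and integers $i,j,k\ge0$, let
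\[
\Phi(i,j,k)=\sum_{t=-\infty}^{\tau}r(U_{t+i},V_{t+j},W_{t+k}).
\]
Only finitely many terms are nonzero. Raising $i$ by one adds
$\eta_{U|VW}(i-j,i-k)$ to $\Phi$, and similarly for $j$ and $k$. Raising all
three by one adds $r(U_\tau,V_\tau,W_\tau)$. Raise them in turn from $(s,0,0)$,
where $s\ge0$, and then do the same without $V$. This gives
\begin{align}
r(U_\tau,V_\tau,W_\tau)&=\eta_{U|VW}(s,s)+\eta_{V|UW}(-s-1,0)
+\eta_{W|UV}(-s-1,-1),\label{eq:chain3}\\
r(U_\tau,W_\tau)&=\eta_{U|W}(s)+\eta_{W|U}(-s-1).\label{eq:chain2}
\end{align}
Suppose $U\to V\to W\to U$. By (T2), each of the three terms
of~\eqref{eq:chain3} with $s=0$ is less than $11$. Then (T3) gives
$r(U_\tau)<34$, contradicting~\eqref{eq:r}. The tournament thus has no directed
triangle. We can list the copies as $U^0,\dots,U^{2^J}$, with $U^i\to U^j$ for
all $i<j$.

\medskip\noindent\emph{The order is too long.}
Let $F_{UV}(w)=\frac1w\sum_{s=0}^{w-1}\eta_{U|V}(s)$. We show that
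$U\to V\to W$ implies
\begin{equation}\label{eq:double}
F_{UW}(2w)\le\tfrac12\big(F_{UV}(w)+F_{VW}(w)\big)+20 .
\end{equation}
Compare~\eqref{eq:chain2} with~\eqref{eq:chain3}, using (T3) for the left-hand
sides and (T2) for the last terms. Since $V\to W$, the middle term
of~\eqref{eq:chain3} is less than $11$. We get
$\eta_{U|W}(s)\le\eta_{U|VW}(s,s)+13$. Summing over $0\le s<2w$, and then using
(T1),
\[
2wF_{UW}(2w)\le\Phi(2w,0,0)-\Phi(0,0,0)+26w\le\Phi(2w,w,0)-\Phi(0,0,0)+27w .
\]
On the other hand, (T2) and $U\to V$ give
\begin{align*}
\Phi(0,w,0)-\Phi(0,0,0)&=\sum_{s=0}^{w-1}\eta_{V|UW}(s,s)\le wF_{VW}(w)+w,\\
\Phi(2w,w,0)-\Phi(0,w,0)&=\sum_{s=0}^{2w-1}\eta_{U|VW}(s-w,s)
\le11w+wF_{UV}(w)+w .
\end{align*}
Together these bounds prove~\eqref{eq:double}.

We have $F_{U^iU^{i+1}}(1)<10$. By induction on $j$, \eqref{eq:double} gives
$F_{U^iU^{i+2^j}}(2^j)\le10+20j$ whenever $i+2^j\le2^J$. Now take $i=0$ and
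$j=J$. Since $2^J\ge2\tau$, at least half of the terms of this average equal
$r(U^0_\tau)\ge50J-3$. The others are at least $-1$ by (T1). Hence
$25J-2\le10+20J$, which is false for $J\ge3$. This proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tagged}}

\emph{The test.} Define $\hat\Gamma_x$ like $\Gamma_x$, but average each inner
product over the sample colors only. For the final color $x$, it is a function of
the two long records. Our test passes if the plain test passes with some color
$x$, and both $\hat\Gamma_x(U,V)$ and $\hat\Gamma_x(V,U)$ are at least $K^5$.

Fix any two trajectories. At most $3T$ inner products are involved, and each is a
mean of numbers in $[1,\theta^4]$. By Hoeffding's inequality, all estimates are
within $1/2$ of the truth, and so within a factor $2$, except with probability
$6Te^{-\theta/2}\le1/\theta$. In that case both estimates $\hat\Gamma_x$ are
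correct up to a factor $4^T\le K$.

Two independent free runs both end with color $x$ with probability
$\bar\mu(x)^2$, which is at least $\bar\mu(x)/(4c)$ for $x\in X$. By
Lemma~\ref{lem:balanced}, the test has value at least
$\frac1{4c}\cdot\frac{p^2}{18m_0}\cdot\frac12\ge\frac2{cK}$. By
Lemma~\ref{lem:edge}, we can fix an edge with
\begin{equation}\label{eq:start}
\sum_x\Psi_0(x)\ge\frac1{cK}.
\end{equation}
We run the edge process from this edge, and bound the same sum from above.

\medskip\noindent\emph{Dropping colors.}
A color is \emph{early} at time $t$ if it has crossed on neither side by time
$t$, and \emph{late} otherwise. Step $t$ is \emph{calm} if
\[
\sum_y\Big(\sqrt{\mu_U^t(y)}-\sqrt{\tilde\mu_U^t(y)}\Big)^2\le\theta^{-2},
\]
and the same holds for $V$. Step $t$ \emph{drops} a color $x$ if
$\tilde\mu_U^t(x)>4\mu_U^t(x)$, or if $\tilde\mu_V^t(x)>4\mu_V^t(x)$, or if $x$
is early at time $t$ and the step is not calm. All this is determined by
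$(U_t,V_t)$. A color is \emph{alive} at time $t$ if no earlier step has dropped
it. Let $S_t$ be the sum of $\Psi_t(x)$ over the alive colors. Then $S_0$ is the
sum in~\eqref{eq:start}, and $S_T=0$.

\medskip\noindent\emph{A weight that rewards balanced pairs.}
Let $Q_0=1$ and
\[
Q_{t+1}=Q_t\cdot\mathbf 1[\text{step $t$ is calm}]\cdot
\frac{\ip{g_U^{t+1}}{g_V^{t+1}}}{5\ip{g_U^{t+1}}{g_V^t}} .
\]
Given $(U_{t+1},V_t)$, the mean of $\mu_V^{t+1}$ is $\tilde\mu_V^t$. So the mean
of $g_V^{t+1}$ is at most
\[
\min\{\theta^2,1+c\tilde\mu_V^t\}
\le3g_V^t+2c\Big(\sqrt{\mu_V^t}-\sqrt{\tilde\mu_V^t}\Big)^2 .
\]
Recall that $1\le g\le\theta^2$. In a calm step, the mean of
$\ip{g_U^{t+1}}{g_V^{t+1}}$ is thus at most
$3\ip{g_U^{t+1}}{g_V^t}+2\le5\ip{g_U^{t+1}}{g_V^t}$. Hence $Q$ is a weight for
$U$.

For $s\in[T]$, let $B_t^s=Q_t$ for $t<s$, and
\[
B_t^s=\frac{Q_{s-1}}{4^{t-s+1}\ip{g_U^s}{g_V^{s-1}}}\sum_yg_U^s(y)\mu_V^t(y)
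\qquad\text{for } t\ge s,
\]
where $y$ ranges over the colors that are early at time $s-1$ and alive at time
$t$. Each $B^s$ is a weight for $U$. Indeed, a color not dropped in step $t$ has
$\tilde\mu_V^t(y)\le4\mu_V^t(y)$. For step $s-1$ we also use that an early color
has $\mu_V^{s-1}(y)\le g_V^{s-1}(y)/c$.

So $B=\sum_sB^s$ is a weight with $B_0=T$. Let $x$ be late and alive at time $t$.
Then $\Gamma_x(U,V)$ is already determined, and
\begin{equation}\label{eq:boost}
B_t\ge5^{-T}\,\Gamma_x(U,V)\,\mu_V^t(x).
\end{equation}
To see this, we may assume that $x$ has a common crossing time $\tau\in[t]$.
Steps $0,\dots,\tau-1$ were calm, since $x$ is alive. The term $y=x$ of
$B_t^\tau$ then gives~\eqref{eq:boost}.

\medskip\noindent\emph{The loss in one step.}
We bound $S_t-4\E[S_{t+1}\mid U_t,V_t]$ by errors charged to $U$ and errors
charged to $V$. By symmetry we describe only the former.
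\begin{itemize}
\item For early colors, apply Lemma~\ref{lem:step} with long records. Since
$\mu_V^t(x)\le\theta/c$, the errors add up to at most $2\theta^{11}I_{U,t}/c$.

\item For a late alive color $x$, let $q(x)$ be the probability, over the sample
colors, that both estimates $\hat\Gamma_x$ are at least $K^5$. It is determined
at time $t$. Both $\Psi_t(x)$ and $\Psi_{t+1}(x)$ equal $q(x)$ times their
counterparts for the plain test. So Lemma~\ref{lem:step} gives the error
$2q(x)D^\sh_{U,t}(x)\mu_V^t(x)$. If $\Gamma_x(U,V)<K^4$, then
$q(x)\le1/\theta$. Otherwise~\eqref{eq:boost} gives
$\mu_V^t(x)\le5^TB_t/K^4$. These errors add up to at most
$2K(1/\theta+5^TB_t/K^4)\,I_{U,t}$.

\item A dropped color does not contribute to $S_{t+1}$, so we must pay for all of
$\Psi_t(x)$. This is at most $\mu_U^t(x)\mu_V^t(x)$, with an extra factor $q(x)$
if $x$ is late. If $\tilde\mu_U^t(x)>4\mu_U^t(x)$, then
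$\mu_U^t(x)\le D^\star_{U,t}(x)$ by~\eqref{eq:marg}. So the errors above already
cover $\Psi_t(x)$.

\item If the step fails to be calm on the side of $U$, we lose all early colors.
They contribute at most $\theta/c$ in total. By~\eqref{eq:marg} we then have
$KI_{U,t}>\theta^{-2}$, so this loss is at most
$K\theta^3I_{U,t}/c\le\theta^{11}I_{U,t}/c$.
\end{itemize}
Since $c>\theta^{12}$ and $(3+2K)/\theta\le K^{-3}$, the total charged to $U$ in
step $t$ is at most
\[
K^{-3}\,(1+2\cdot5^TB_t)\,I_{U,t}.
\]
The sequence $1+2\cdot5^TB_t$ is a weight with initial value at most $3T5^T$.
Iterate over the $T$ steps, and apply~\eqref{eq:weight} on both sides. We obtain
\[
S_0\le4^T\cdot2\cdot K^{-3}\cdot3T5^T\cdot\frac{2T}\Delta
=\frac{12T^220^T}{K^3\Delta}<\frac1{cK},
\]
which contradicts~\eqref{eq:start}. \qed

\section{Conclusion}

The randomized worst-case awake complexity of $(\Delta+1)$-coloring and of
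$(\deg+1)$-list-coloring is $\sqrt{\log\log n}$, up to a factor
$O(\log\log\log n)$. In particular, the $o(\log\log n)$ bound asked for
in~\cite{DFRZ} is achievable, but no polynomial improvement over
Theorem~\ref{thm:upper} is. The remaining gap has two sources: the tag
probability $A^{-O(A)}$ in Lemma~\ref{lem:sim}, and the factor $\log T$ in
Proposition~\ref{prop:tagged}. Can both losses be avoided? Also, our algorithm
uses large messages. Can the same awake complexity be reached with messages of
$O(\log n)$ bits?

\end{document}
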